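# A one-inequality proof of half-linear duality for nonconvex image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main dual theorem of Coll, Duran and Sbert writes a nonconvex potential $\phi$ as a minimum of affine functions, $\phi(t)=\min_\omega(\omega t+\psi(\omega))$, with $\psi$ strictly convex and decreasing. We give a short proof for every $\phi$ with $\phi(0)=0$ whose derivative is continuous on $[0,\infty)$ and decreases strictly to zero. This class contains all the potentials of the original theorem. We take $\psi(\omega)$ to be the area under the graph of $\phi'$ above height $\omega$. The representation then reduces to the fact that an integral is at most the integral of the positive part. We also give short proofs of two companion results for discrete images. The first is existence of minimizers for continuous nondecreasing potentials. The second is convergence of the dual algorithm, in general along subsequences, when the degradation operator does not annihilate constants.

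*Key words and phrases.* Image restoration, nonconvex regularization, duality, weighted total variation.

## 1. Introduction

Variational restoration estimates an image $u$ from degraded data $f$ by minimizing an energy such as

$$\int_\Omega\phi(|\nabla u|)+\frac\lambda2\|Au-f\|_2^2 ,$$

where $A$ is a linear operator and $\phi$ is a potential function. The choice $\phi(t)=t$ gives the model of Rudin, Osher and Fatemi [14]. Concave potentials charge less for high jumps, but the energy is no longer convex.

A standard remedy is to introduce an auxiliary weight. Geman and Reynolds [7] and Charbonnier et al. [4] wrote the potential as a minimum of quadratic functions. Coll, Duran and Sbert [5] developed the *half-linear* counterpart,

$$\phi(t)=\min_{0<\omega\le M}\big(\omega t+\psi(\omega)\big),\qquad M=\phi'(0),\tag{1}$$

which leads to a sequence of weighted total variation problems. This is their main dual theorem [5, Theorem 3.1]. Related reweighting schemes appear in [3].

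The proofs of such representations that we know go through concave duality. One either inverts the derivative and takes the envelope of the tangent lines [4, 7], or forms the concave conjugate and uses the Fenchel equality, as do Ghilli, Lorenz and Resmerita [8, Section 3] and Latorre [9].

We start instead from the explicit formula

$$\psi(\omega)=\int_0^\infty\big(\phi'(s)-\omega\big)_+\,ds,\qquad x_+=\max\{x,0\}.\tag{2}$$

The idea behind it is classical. It is the comparison of areas in Young's inequality [16], in the truncated form used for the $K$-functional of $(L^1,L^\infty)$ [2] and for conditional value-at-risk [13]. Our contribution is to apply it to $\phi'$ and read off the whole dual theorem. We have not seen the theorem proved in this way.

The paper contains the following.

- The main result is a proof of (1), of the uniqueness of the optimal weight, and of the shape and range of $\psi$. It assumes only that $\phi(0)=0$ and that $\phi'$ is continuous on $[0,\infty)$ and decreases strictly to zero. It uses no inverse function, conjugate, tangent-line inequality or second derivative.
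- We prove the discrete existence theorem [5, Theorem 2.1] for continuous nondecreasing potentials, with no condition on $A$.
- We prove the convergence theorem [5, Theorem 4.1] for the potentials of the first item, when $A$ does not annihilate constants. This includes a uniform bound on the iterates, which [5, Appendix C] assumes.

We do not treat the lower bound on nonzero gradients in [5, Theorem 3.2].

Section 2 sets up the discrete problem and proves existence. Section 3, whose main proof is independent of the rest, contains the dual theorem. Section 4 applies it to the algorithm, with the convergence proof deferred to Appendix A.

## 2. The discrete minimization problem

Let $X=\mathbb R^{N\times N}$, with the Euclidean norm, and let $I$ be the set of pixels. Write $D_ku\in\mathbb R^2$ for the discrete gradient $(\nabla u)_k$ at $k\in I$. We use only that each $D_k$ is linear. Given a linear map $A:X\to X$, data $f\in X$ and $\lambda>0$, set

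$$J(u)=\sum_{k\in I}\phi(|D_ku|)+\frac\lambda2\|Au-f\|^2 .$$

In Section 4 we shall also require

**(A0)** $\ker A\cap\ker\nabla=\{0\}$.

### 2.1. Existence of a minimizer

The functional $J$ need not be coercive. The next lemma replaces coercivity. It is in the spirit of Auslender's existence theory [1]; see [6, 11, 15] for related results on truncated and $\ell^0$ penalties.

**Lemma 1.** *Let $(u^n)\subset X$ with $(Au^n)$ bounded. After passing to a subsequence, there is a bounded sequence $(w^n)$ such that $Aw^n=Au^n$ and, for all $k$ and $n$,*

$$D_kw^n=D_ku^n\quad\text{or}\quad|D_kw^n|<|D_ku^n|.$$

*Proof.* Pass to a subsequence along which, for each $k$, either $(D_ku^n)$ is bounded or $|D_ku^n|\to\infty$. Let $B$ be the set of pixels of the first kind, and put $Lu=(Au,(D_ku)_{k\in B})$. Choose a linear right inverse $R$ of $L$ on its range and set $w^n=RLu^n$. Then $(w^n)$ is bounded and $Lw^n=Lu^n$. For $k\notin B$ the strict inequality holds once finitely many terms are discarded. ∎

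**Theorem 2.1.** *If $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, then $J$ has a minimizer. The same holds if each pixel has its own such potential.*

*Proof.* Along a minimizing sequence, $(Au^n)$ is bounded. Lemma 1 gives a bounded sequence with $J(w^n)\le J(u^n)$. By continuity, any accumulation point of $(w^n)$ is a minimizer. ∎

## 3. Half-linear regularization

### 3.1. Assumptions on the potential

Conditions (A1)–(A5) of [5] ask that $\phi$ be strictly increasing with $\phi(0)=0$ and of class $C^2$ on $(0,\infty)$, and that $\phi'$ decrease strictly from a finite limit $M>0$ at the origin to the limit $0$ at infinity. By the convention of [5, Remark 1], $\phi$ is $C^1$ on $[0,\infty)$ with $\phi'(0)=M$. We need only part of this:

**(H)** $\phi\in C^1([0,\infty))$, $\phi(0)=0$, and $\phi'$ decreases strictly from $M=\phi'(0)$ to the limit $0$.

In particular, the range of $\phi'$ is $(0,M]$.

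### 3.2. The dual theorem

The displayed conclusions and the proof of [5, Theorem 3.1] are missing from the copy available to us. We have therefore assembled the statement from its hypotheses, from Table 1 of [5], and from its uses in Sections 3 and 4 there. It includes every property so used.

**Theorem 3.1.** *Let $\phi$ satisfy (H), as it does under (A1)–(A5). Define $\psi$ on $(0,M]$ by (2), and let $\beta=\sup\phi\in(0,\infty]$.*

*i) For every $t\ge0$, formula (1) holds, and the minimum is attained only at $\omega=\phi'(t)$.*

*ii) The function $\psi$ is strictly convex, strictly decreasing and continuous, and maps $(0,M]$ onto $[0,\beta)$. Moreover, $\beta=\lim_{t\to\infty}(\phi(t)-t\phi'(t))$.*

*Proof.* The integrand in (2) is continuous and vanishes for large $s$, so $\psi$ is finite.

i) For $t\ge0$ and $0<\omega\le M$,

$$\psi(\omega)=\int_0^\infty(\phi'-\omega)_+\;\ge\;\int_0^t(\phi'-\omega)=\phi(t)-\omega t.\tag{3}$$

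Equality holds exactly when $\phi'\ge\omega$ on $(0,t)$ and $\phi'\le\omega$ on $(t,\infty)$. Since $\phi'$ is continuous and decreasing, this means $\omega=\phi'(t)$. (For $t=0$, use also $\omega\le M$.)

ii) For each $s$, the function $\omega\mapsto(\phi'(s)-\omega)_+$ is convex and nonincreasing. Let $0<a<b\le M$. For $s$ in the nonempty open set $\{a<\phi'<b\}$, this function has its corner inside $(a,b)$. Its convexity and monotonicity inequalities between $a$ and $b$ are then strict, and integrating in $s$ gives the strict inequalities for $\psi$.

Clearly $\psi(M)=0$. Dominated convergence shows that $\psi$ is continuous, and monotone convergence gives $\psi(0^+)=\int_0^\infty\phi'=\beta$. Hence the range is $[0,\beta)$. Finally, by i), $\phi(t)-t\phi'(t)=\psi(\phi'(t))\to\beta$ as $t\to\infty$. ∎

**Remark 1.** Any function with property i) takes the value $\phi(t)-t\phi'(t)$ at $\phi'(t)$. It is therefore unique on $(0,M]$, and (2) is the dual function of [5]. For example, $\phi(t)=\ln(1+t)$ gives

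$$\psi(\omega)=\int_0^{1/\omega-1}\Big(\frac1{1+s}-\omega\Big)ds=\omega-\ln\omega-1,$$

in agreement with [5, Table 1].

**Remark 2.** If $t\mapsto\Phi(\sqrt t)$ satisfies (H), Theorem 3.1 gives $\Phi(t)=\min_\omega(\omega t^2+\psi(\omega))$, with optimal weight $\Phi'(t)/(2t)$ for $t>0$. Thus (3) also proves the half-quadratic theorem of [4].

### 3.3. Comparison with the conjugacy proof

The shortest earlier argument we know is the Legendre argument behind [4, 7, 8]. To reach the full statement, it takes four steps:

1. Show that $\phi$ lies strictly below each tangent, except at the point of contact.
2. Solve $\phi'(\tau)=\omega$, or maximize $\phi(\tau)-\omega\tau$, to construct $\psi$, and deduce (1).
3. Obtain strict convexity and monotonicity by a second argument, which differentiates $\psi$ or exhibits its supporting lines.
4. Identify the range of $\psi$.

In the proof above, the single inequality (3) replaces the first two steps, and there is no auxiliary equation or maximization to solve. The properties in the last two steps are inherited from the function $x_+$ by integration. The Legendre argument is itself elementary, so the saving is modest in length. It lies in removing the duality machinery altogether.

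## 4. The dual algorithm

Assume (H). For $\omega\in(0,M]^I$, define

$$J^*(u,\omega)=\sum_{k\in I}\big(\omega_k|D_ku|+\psi(\omega_k)\big)+\frac\lambda2\|Au-f\|^2 ,$$

and put $\omega_u=(\phi'(|D_ku|))_{k\in I}$. Summing Theorem 3.1 i) over the pixels gives

$$J(u)\le J^*(u,\omega),\quad\text{with equality if and only if }\omega=\omega_u.\tag{4}$$

Alternating minimization of $J^*$ is therefore the scheme of [5]:

$$u^{n+1}\in T(u^n),\qquad T(u)=\operatorname*{arg\,min}_{v\in X}J^*(v,\omega_u).\tag{5}$$

The set $T(u)$ is convex, and it is nonempty by Theorem 2.1 with the potentials $t\mapsto\omega_kt$.

### 4.1. Convergence analysis

Call $u$ *stationary* if every one-sided directional derivative of $J$ at $u$ is nonnegative. Let $S$ be the set of such points.

**Proposition 1.** *Under (H), $u\in S$ if and only if $u\in T(u)$.*

*Proof.* We have $J(v)-J^*(v,\omega_u)=\sum_kh_k(|D_kv|)$, where $h_k'=\phi'-\phi'(|D_ku|)$ is continuous and vanishes at $|D_ku|$. The Lipschitz constant of this difference on a ball about $u$ therefore tends to zero with the radius. So $J$ and the convex function $J^*(\cdot,\omega_u)$ have the same directional derivatives at $u$. These are all nonnegative exactly when $u$ minimizes the convex function. ∎

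The same observation shows that $S$ is also the set of Clarke stationary points.

**Theorem 4.1.** *Assume (A0) and (H), and let $(u^n)$ be any sequence satisfying (5).*

*i) $J(u^n)$ is nonincreasing and converges to $J(\tilde u)$ for some $\tilde u\in S$.*

*ii) $(u^n)$ is bounded, and its accumulation points lie in $S$.*

*iii) $\|u^{n+1}-u^n\|\to0$.*

*iv) Either $(u^n)$ converges to a point of $S$, or its accumulation points form a continuum in $S$.*

*v) If every point of $S$ is isolated in $S$, then $(u^n)$ converges to a point of $S$.*

*vi) There are $\tilde u^n\in S$ with $\|u^n-\tilde u^n\|\to0$.*

*vii) Let $\hat u$ be an isolated point of $S$ and a strict local minimizer of $J$. Then every sequence (5) that starts in a suitable open neighbourhood of $\hat u$ converges to $\hat u$.*

The proof is given in Appendix A.

## 5. Conclusions

Under (H), the dual function of half-linear regularization is an area under the graph of $\phi'$, and the dual theorem follows from inequality (3) and the shape of $x_+$. Under (A0), the equality case of (3) also gives strict descent of the algorithm, even if the convex subproblems have several solutions. One linear algebra lemma gives both the existence of minimizers and the boundedness of the iterates.

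## Appendix A. Proof of Theorem 4.1

We follow Meyer's scheme for monotone algorithms [10], as does [5], but prove each step directly.

**Lemma 2.** *Assume (A0) and (H).*

*a) The union of all the sets $T(u)$ is bounded.*

*b) If $u^n\to u$, $v^n\to v$ and $v^n\in T(u^n)$, then $v\in T(u)$.*

*c) If $v\in T(u)$ and $v\ne u$, then $J(v)<J(u)$.*

*Proof.* a) Suppose $v^n\in T(u^n)$ and $\|v^n\|\to\infty$. Comparison with the zero image gives $\|Av^n-f\|\le\|f\|$. Apply Lemma 1 to $(v^n)$ to obtain a bounded sequence $(w^n)$. The weights are positive and $v^n$ is a minimizer, so the strict alternative in that lemma never occurs. Hence $v^n-w^n\in\ker A\cap\ker\nabla$. By (A0), $v^n=w^n$, a contradiction.

b) For each $z\in X$, pass to the limit in $J^*(v^n,\omega_{u^n})\le J^*(z,\omega_{u^n})$.

c) By (4),

$$J(v)\le J^*(v,\omega_u)\le J^*(u,\omega_u)=J(u).$$

Suppose both inequalities are equalities. The first gives $\omega_v=\omega_u$, hence $|D_kv|=|D_ku|$ for all $k$. The second shows that $u$, like $v$, minimizes $J^*(\cdot,\omega_u)$.

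Let $m=(u+v)/2$. By the parallelogram law, $|D_km|\le|D_ku|=|D_kv|$, strictly unless $D_ku=D_kv$. Likewise, the fidelity term at $m$ is at most the mean of its values at $u$ and $v$, strictly unless $Au=Av$. Since $u\ne v$, (A0) makes at least one of these inequalities strict. Then $J^*(m,\omega_u)$ is below the minimum, which is impossible. ∎

*Proof of Theorem 4.1.* By a), the sequence is bounded. By c), $J(u^n)$ is nonincreasing, so it has a limit $\ell\ge0$. Let $(u,v)$ be any accumulation point of the pairs $(u^n,u^{n+1})$. Then $v\in T(u)$ by b), and $J(u)=J(v)=\ell$. Hence $v=u$ by c), and $u\in S$ by Proposition 1. This proves i), ii) and iii).

The set $C\subset S$ of accumulation points is nonempty and compact, and $\operatorname{dist}(u^n,C)\to0$. This gives vi).

Next we use Ostrowski's argument [12]. Suppose $C$ splits into two nonempty compact sets at distance $3\delta>0$. The sequence eventually stays within $\delta$ of $C$, and it visits the $\delta$-neighbourhoods of both parts infinitely often. This requires infinitely many steps of length at least $\delta$, contradicting iii). So $C$ is connected, which gives iv) and v).

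For vii), note first that $T(\hat u)=\{\hat u\}$. Otherwise this convex set would contain other points arbitrarily close to $\hat u$, and by c) they would have smaller energy.

Choose a closed ball $K$ about $\hat u$, of radius $r>0$, such that $K\cap S=\{\hat u\}$ and $J>J(\hat u)$ on $K\setminus\{\hat u\}$. By a) and b), there is $\delta\in(0,r)$ such that $T(u)\subset K$ whenever $\|u-\hat u\|<\delta$. Set

$$c=\min_{\delta\le\|u-\hat u\|\le r}J(u)>J(\hat u),\qquad U=\{u:\|u-\hat u\|<\delta,\ J(u)<c\}.$$

If $u\in U$ and $v\in T(u)$, then $v\in K$ and $J(v)\le J(u)<c$, so $v\in U$. A sequence that starts in the open set $U$ therefore stays there. By ii), its only accumulation point is $\hat u$. ∎
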